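# Logarithmically Sparse Real Vectors Admit No Sign-Preserving Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Search over sparse vectors could be handed to a dense engine if queries and documents could first be embedded in few dimensions. For binary vectors with $\psi$ non-zero entries among $n$ coordinates, $\mathrm{poly}(\psi)\log n$ dimensions are enough. We show that for weighted vectors, in the worst case, not one dimension can be saved. Consider integer vectors with up to $C\log n$ non-zero entries of magnitude up to $n^C$, where $C$ is a large absolute constant. Any pair of encoders, however non-linear, whose inner product ranks every document of positive score above every document of negative score has dimension at least $n$. The sparsity is optimal up to the constant, because $16^\psi$ dimensions always suffice. We also bound the error of smaller embeddings. For large $D$ and $n\ge 2D$, there is a distribution on vectors with $O(\log^3 D)$ non-zero entries on which every $D$-dimensional embedding errs with probability $\Omega(1/D)$, while a hashing scheme that never underestimates a score attains $O(\psi^2/D)$. For non-negative vectors with $O(\log^2 n)$ non-zero entries, preserving a single threshold can require $n/4-2$ dimensions.

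## 1 Introduction

Maximum Inner Product Search (MIPS) takes a query $q\in\mathbb R^n$ and a collection $\mathcal X\subset\mathbb R^n$, and asks for the $k$ documents with the largest score:

$$\operatorname*{arg\,max}^{(k)}_{x\in\mathcal X}\ \langle q,x\rangle .$$

In lexical and learned sparse retrieval, $n$ is the size of a vocabulary and each vector has only $\psi\ll n$ non-zero entries.

Bruch, Nardini, Ingber and Liberty [5] argued that this problem needs its own algorithms when the entries are arbitrary real numbers. They observed that methods for dense vectors transfer poorly, and that sketches for binary vectors have no evident extension to real values. Their algorithm, Sinnamon, compresses the values of a document but keeps an inverted list for every coordinate. It computes an upper bound on each score and re-ranks the best candidates exactly.

Their argument concerns existing methods. It leaves open whether better encoders $f,g:\mathbb R^n\to\mathbb R^D$, with $D\ll n$, could let a dense engine produce the candidates from $\langle f(q),g(x)\rangle$. There are reasons to expect so. A sparse vector is determined by $2\psi$ linear measurements, and binary vectors do admit such encoders. Moreover, a first stage has to preserve very little. The re-ranker repairs the order, so it is enough to put each document on the correct side of one threshold.

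We prove that even this is impossible in general. Say that an embedding *separates* if, for every query, it places all documents of positive score above all documents of negative score. Documents of score zero may go anywhere. For integer vectors with up to $C\log n$ non-zero entries of magnitude up to $n^C$, **the least dimension of a separating embedding is exactly $n$** (Theorem 5.1). Such a vector has a description of $O(\log^2 n)$ bits, and yet the identity map is optimal. The encoders may be discontinuous, use unlimited precision, and be tailored to the data. Logarithmic sparsity is necessary for this conclusion, and at that sparsity so are polynomially large weights.

We then allow mistakes. With $O(\log^3 D)$ non-zero entries and $n\ge2D$, every embedding of large dimension $D$ errs with probability $\Omega(1/D)$ on one fixed distribution (Theorem 5.2). A variant of feature hashing matches this up to a factor $O(\psi^2)$, and it shares Sinnamon's guarantee of never underestimating a score.

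The proof turns signs into geometry. We first show that correct signs force the normalized embeddings of certain orthogonal pairs to be almost orthogonal, although nothing is required of those pairs. We then show that a random sparsity-preserving rotation by a right angle mixes so well that this cannot happen in fewer than $n$ dimensions.

These are worst-case results, with large constants, about scores given by a single inner product. The hard pairs have scores that are polynomially small relative to their norms. This is unavoidable, since random projections handle all other pairs.

Section 2 reviews earlier work and Section 3 gives baseline embeddings. Section 4 constructs the hard collection, which Section 5 analyzes. Section 6 concludes.

## 2 Related Work

Luan et al. [11] bound the dimension that a random projection needs to mimic a sparse model, in terms of the normalized margin between documents. Bruch et al. [6] analyze projections of sparse vectors as a route to dense indexes. These results concern particular encoders. Silwal, Woodruff and Zhang [16] study general dimension reduction for sparse vectors, but require distances to be preserved.

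Weller et al. [19] show that dimension limits which top-$k$ sets an embedding can return with a given margin. Without a margin, all $k$-subsets can be realized in $2k+1$ dimensions [2, 3]. Agarwal et al. [1] and Jayaram et al. [10] separate single-vector from multi-vector models. In our setting the target score is already a single inner product, and the question is whether its sparsity can be exchanged for dimension.

Mathematically, we determine a *sign-rank*: the least rank of a real matrix with prescribed signs. The closest earlier result is that of Chattopadhyay and Mande [7] on decision lists of equalities. Read as a statement about sparse vectors, it gives dimension $n^{\Omega(1)}$ with $\Theta(\log^3 n)$ non-zero entries of $\Theta(\log^3n)$ bits each, which is $2^{\Omega(\psi^{1/3})}$ in terms of sparsity. We obtain the exact value $n$ and the optimal order $2^{\Theta(\psi)}$. In the other direction, Göös et al. [9] show that $k$-Hamming Distance has sign-rank $2^{O(k)}$. Proposition 3.1(b) is a weighted counterpart of that bound.

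Several of our tools are borrowed. We normalize vectors with Forster's theorem [8], which Razborov and Sherstov [13] combined with polynomial methods. Our weights, random residues together with a unary counter, follow Sherstov's hard halfspaces [14, 15]. One set of interpolation nodes comes from Špalek [17]. The symmetrization is that of Minsky and Papert [12], and the spectral step is a bipartite form of the Hoffman–Lovász bound. What we add is the deduction of orthogonality from signs on sparse vectors, and the analysis that makes the spectral bound exact.

## 3 Baseline Embeddings

Let $\mathcal S(n,\psi,B)$ be the set of integer vectors in $\mathbb R^n$ with at most $\psi$ non-zero entries, each of magnitude at most $B$. Lower bounds for this set apply to real sparse vectors as well. We assume $n\ge2$, and $\log$ has base two.

An *embedding* of dimension $D$ is any pair of maps $f,g:\mathcal S(n,\psi,B)\to\mathbb R^D$. It *separates* if

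$$\langle q,x\rangle>0>\langle q,x'\rangle\quad\Longrightarrow\quad\langle f(q),g(x)\rangle>\langle f(q),g(x')\rangle .$$

Let $\mathsf D(n,\psi,B)$ be the least dimension of a separating embedding. Clearly $\mathsf D\le n$. One can do better when the weights are small or the vectors are very sparse.

**Proposition 3.1 (Separating Embeddings).** *(a) $\mathsf D(n,\psi,B)=O((\psi B)^4\log n)$. (b) $\mathsf D(n,\psi,B)\le16^\psi$.*

*Proof.* (a) Normalized random sign vectors give $n$ unit vectors in dimension $O(\epsilon^{-2}\log n)$ whose pairwise inner products have magnitude at most $\epsilon$. Map the standard basis to them linearly. Each score changes by at most $\epsilon\psi^2B^2$, so $\epsilon=1/(2\psi^2B^2)$ suffices.

(b) We approximate equality by a rational function and clear denominators, as in [4]. Assume $\psi\le n$, and pad the supports of $q$ and $x$ to sets $S$ and $S'$ of size $\psi$. With $M=\psi^2B^2$, the sum

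$$\sum_{a\in S}\sum_{b\in S'}\frac{q_ax_b}{1+M(a-b)^2}$$

differs from $\langle q,x\rangle$ by less than one. It equals $\sum_{b\in S'}x_b\,p_q(b)/r_q(b)$, where $r_q(t)=\prod_{a\in S}(1+M(a-t)^2)$ is positive and $p_q$ is a polynomial of degree below $2\psi$.

Multiply by $\prod_{b\in S'}r_q(b)$, which preserves the sign. For fixed $x$, the result is linear in the coefficients of $p_q$ and homogeneous of degree $\psi-1$ in the $2\psi+1$ coefficients of $r_q$. Let $f(q)$ list these monomials and $g(x)$ their coefficients. There are at most $2\psi\binom{3\psi-1}{\psi-1}\le16^\psi$ of them. ∎

If false positives are acceptable, we can add a collision penalty to feature hashing [18].

**Proposition 3.2 (Upper-Bound Embedding).** *For every $m$ there is a random embedding of dimension $4m$ whose score is always at least $\langle q,x\rangle$. For each pair, it equals $\langle q,x\rangle$ with probability at least $1-\psi^2/m$.*

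*Proof.* Hash the coordinates independently into $m$ buckets. Sum $q_ax_b+B^2(a-b)^2$ over all $a\in\operatorname{supp}q$ and $b\in\operatorname{supp}x$ that share a bucket. Expanding the square writes this as an inner product with four coordinates per bucket. The terms with $a=b$ sum to $\langle q,x\rangle$. Every other term is non-negative and is present with probability $1/m$. ∎

Preserving the whole order is far more demanding than separating. It is what a streaming system without re-ranking needs, since any two documents may form the live collection. For that requirement an elementary argument, given in Appendix A, already yields a strong bound.

**Proposition 3.3 (Full Order).** *An embedding of $\mathcal S(n,2,4n^2)$ that preserves, for every query, every strict inequality between document scores has dimension at least $n-1$.*

By Proposition 3.1(b), a constant number of dimensions separates the same set. Ruling out separation therefore takes a different construction.

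## 4 A Hard Collection

In this section and in the lemmas of Section 5, $n$ is even and sufficiently large. Set

$$d=\lceil2\log n\rceil,\qquad Q=64^d .$$

We use two choices of an integer $K$ and a set $\Theta$ of $d+1$ probabilities.

| Regime | $K$ | $\Theta$ |
|---|---|---|
| short | $2560\,d$ | $\{a/(128d): a=d,d+1,\dots,2d\}$ |
| long | $1280\,d^3$ | $\{a/(64d^2): a=2\text{ or }a=1^2,2^2,\dots,d^2\}$ |

In both regimes, every $\theta\in\Theta$ satisfies

$$20d/K\le\theta\le1/64. \tag{1}$$

Let $\gamma_\theta$ be the Lagrange coefficients for which $\Phi(0)=\sum_{\theta\in\Theta}\gamma_\theta\Phi(\theta)$ whenever $\Phi$ is a polynomial of degree at most $d$. Put $\Gamma=\sum_\theta|\gamma_\theta|$. Appendix B shows that

$$\Gamma\le8^d\ \text{ in the short regime},\qquad\Gamma=O(1)\ \text{ in the long regime}. \tag{2}$$

### 4.1 Weights

Fix $c_1,\dots,c_K\in\{1,\dots,Q\}$ such that

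$$\sum_{i=1}^K\cos(2\pi tc_i/Q)\le K/2\qquad\text{for }t=1,\dots,Q-1. \tag{3}$$

By Hoeffding's inequality, a uniformly random choice fails with probability at most $Qe^{-K/8}<1$.

A *group* consists of $4K$ labels. Of these, $K$ have weights $c_1,\dots,c_K$, another $K$ have weight $Q$, and $2K$ have weight $1$. We take nine groups. This gives $L=36K$ labels, whose weights we call $w_1,\dots,w_L$. In either regime $L=O(\log^3n)$.

### 4.2 Vectors and Patterns

Let $\Omega$ be the set of pairs $\omega=(\sigma,s)$, where $\sigma:[L]\to[n]$ is injective and $s\in\{\pm1\}^L$. Both queries and documents are the vectors

$$x_\omega=\sum_{i=1}^Ls_iw_ie_{\sigma(i)}\ \in\ \mathcal S(n,L,Q).$$

The *pattern* of $(\omega,\omega')$ records its collisions:

$$\Lambda=\{(i,j,s_is'_j):\sigma(i)=\sigma'(j)\}.$$

It determines the score $\langle x_\omega,x_{\omega'}\rangle=\sum_{(i,j,\varepsilon)\in\Lambda}\varepsilon w_iw_j$. We write $\mathbb E_\Lambda$ for the average over all pairs with pattern $\Lambda$.

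Signed permutations of the coordinates act transitively on $\Omega$, and on the pairs with any given pattern. Hence $\mathbb E_\Lambda$ has uniform marginals. Also, every distribution on pairs that is invariant under signed permutations is a mixture of these averages.

Call a pattern *balanced* if it has at most four collisions and score zero. The empty pattern is balanced.

### 4.3 Pairs with Score $\pm1$

A balanced pattern $\Lambda$ mentions at most eight labels, so we can fix a group that it does not mention. In that group, pair the labels of weights $c_1,\dots,c_K,Q,\dots,Q$ on the query side with the $2K$ unit labels on the document side.

For $z,y\in\{0,1\}^K$, form $\Lambda[z,y]$ by adding collisions to $\Lambda$. The $i$th pair collides with sign $+1$ if $z_i=1$, and the $(K+i)$th pair collides with sign $-1$ if $y_i=1$. The score of $\Lambda[z,y]$ is $\langle c,z\rangle-Q|y|$, where $|y|$ counts ones.

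For $\theta\in\Theta$ and $\xi\in\{\pm1\}$, define a distribution $\nu_{\theta,\xi}$ as follows.

1. Draw $z$ with independent Bernoulli($\theta$) entries, conditioned on $\langle c,z\rangle\equiv\xi\pmod Q$.
2. Draw $y$ uniformly subject to $|y|=(\langle c,z\rangle-\xi)/Q$.

The condition has positive probability by (4) below, and the prescribed $|y|$ is an integer between $0$ and $|z|$. Under $\nu_{\theta,\xi}$, the score of $\Lambda[z,y]$ is exactly $\xi$.

## 5 Analysis

We prove the following two results.

**Theorem 5.1 (Dimension).** *There is an absolute constant $C$ such that $\mathsf D(n,\psi,B)=n$ whenever $\psi\ge C\log n$ and $B\ge n^C$.*

**Theorem 5.2 (Probability of Error).** *There is an absolute constant $C$ with the following property. Let $D\ge C$, $n\ge2D$, $\psi\ge C\log^3D$ and $B\ge D^C$. Then there is a distribution on pairs $q,x\in\mathcal S(n,\psi,B)$ with $\langle q,x\rangle=1$ such that every embedding of dimension $D$ satisfies*

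$$\mathbb P\big[\langle f(q),g(x)\rangle\le\langle f(q),g(-x)\rangle\big]\ \ge\ \frac1{CD}.$$

The distribution does not depend on the embedding, so the bound extends to randomized embeddings by averaging.

### 5.1 Notation and Normalization

Given an embedding, put $u(\omega)=f(x_\omega)$ and $v(\omega)=g(x_\omega)-g(-x_\omega)$. Say that $(u,v)$ *errs* on a pair of non-zero score if $\langle u(\omega),v(\omega')\rangle$ is zero or has the opposite sign to the score. A separating embedding never errs. From here on, $u,v:\Omega\to\mathbb R^D$ may be any maps.

Forster's theorem [8] states the following. If a finite set of at least $D$ vectors in $\mathbb R^D$ has every $D$ of them linearly independent, then there is an invertible matrix $A$ such that the unit vectors $Au/\|Au\|$ have average outer product $I/D$.

A small perturbation puts the vectors $u(\omega)$ in such general position and makes every $v(\omega)$ non-zero, without creating errors. Apply $A$ to $u$ and $A^{-\top}$ to $v$, and scale all vectors to unit length. No sign changes. Now define

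$$F(\omega,\omega')=\langle u(\omega),v(\omega')\rangle,\qquad U=uu^\top,\qquad V=vv^\top .$$

With the Frobenius inner product, $U(\omega)$ and $V(\omega')$ are unit vectors whose inner product is $F^2$. Under the uniform measure on $\Omega$,

$$\mathbb EU=I/D,\qquad\langle\mathbb EU,\mathbb EV\rangle=1/D,\qquad\|\mathbb EV\|^2\ge1/D .$$

Inner products and norms of functions on $\Omega$ refer to this measure. Operators act on matrix-valued functions entry by entry.

### 5.2 Scores of Balanced Pairs

Our first goal is to show that $F$ almost vanishes on balanced patterns. The *weight* of a multilinear polynomial in $\{0,1\}$-valued variables is the sum of the magnitudes of its coefficients.

**Lemma 5.3 (Bounded Weight).** *For balanced $\Lambda$, both $\mathbb E_{\Lambda[z,y]}F$ and $\mathbb E_{\Lambda[z,y]}F^2$ are polynomials in $(z,y)$ of weight at most $3$.*

*Proof.* Set aside the $2K$ label pairs of Section 4.3. Place and sign all other labels uniformly, subject to $\Lambda$. Give each pair that was set aside its own random pool of $4K+1$ unused coordinates.

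Within a pool, give the query label a uniform position and sign. If the pair's bit is $1$, give the document label the same position and the prescribed relative sign. If the bit is $0$, give it a uniform different position and an independent sign. This procedure is invariant under signed permutations, so it samples $\mathbb E_{\Lambda[z,y]}$.

Condition on the pools and on everything outside them. The two rules are averaging operators on functions of a signed position in one pool. They have three common orthogonal eigenspaces: constants, mean-zero functions of the position, and functions that are odd in the sign. As functions of the bit $b$, the eigenvalues are respectively

$$1,\qquad b-\frac{1-b}{4K},\qquad\pm b .$$

Each has weight at most $1+1/(2K)$.

Decompose $u=\sum_\chi u_\chi$ and $v=\sum_\chi v_\chi$ along tensor products of these eigenspaces. The conditional mean of $F$ is $\sum_\chi\langle u_\chi,v_\chi\rangle\,p_\chi(z,y)$, where $p_\chi$ is a product of $2K$ eigenvalues. Its weight is at most $(1+1/(2K))^{2K}<3$. By Cauchy–Schwarz, $\sum_\chi|\langle u_\chi,v_\chi\rangle|\le1$. Averaging over the conditioning proves the claim for $F$. The same argument with $U,V$ proves it for $F^2$. ∎

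Polynomials of small weight cannot tell score $+1$ from score $-1$.

**Lemma 5.4 (Moments).** *For every polynomial $p(z,y)$ of weight at most $3$, there is a univariate polynomial $\Phi$ of degree at most $d$ with $\Phi(0)=p(0,0)$ and*

$$\big|\mathbb E_{\nu_{\theta,\xi}}\,p-\Phi(\theta)\big|\le12\cdot32^{-d}\qquad\text{for all }\theta\in\Theta,\ \xi\in\{\pm1\}.$$

*Proof.* Write $z^A=\prod_{i\in A}z_i$, and let $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to unconditioned Bernoulli($\theta$) entries. We have $|1-\theta+\theta e^{\mathrm i\varphi}|\le\exp(-\theta(1-\theta)(1-\cos\varphi))$. For $|A|\le d$, Fourier inversion modulo $Q$, together with (1) and (3), gives

$$\Big|\mathbb P_\theta\big[\langle c,z\rangle\equiv\xi\mid z^A=1\big]-\frac1Q\Big|\le e^{-\theta(1-\theta)(K/2-2d)}\le e^{-9d}\le Q^{-2}. \tag{4}$$

By Bayes' rule,

$$\big|\mathbb E_{\nu_{\theta,\xi}}z^A-\theta^{|A|}\big|\le(3/Q)\,\theta^{|A|}. \tag{5}$$

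Consider a monomial $z^Ay^{A'}$ with $|A'|=b$. Its mean given $z$ is $z^AG_b(|y|)$, where

$$G_b(t)=\prod_{j=0}^{b-1}\frac{t-j}{K-j}.$$

*Degree at most $d$.* Put $\Phi_{A,b}(\theta)=\mathbb E_\theta[z^AG_b(\langle c,z\rangle/Q)]$. This is a polynomial of degree at most $d$ that does not depend on $\xi$. At $\theta=0$ it equals $1$ for the constant monomial and $0$ for all others.

On $[0,K]$, each factor of $G_b$ has magnitude at most $1$ and slope at most $1/(K-d)$. Replacing $|y|$ by $\langle c,z\rangle/Q$ therefore changes $G_b$ by at most $1/Q$. After this replacement we have a polynomial in $z$ of degree at most $d$ and weight at most $2^d$. By (5), the mean of the monomial is within $(1+3\cdot2^d)/Q\le4\cdot32^{-d}$ of $\Phi_{A,b}(\theta)$.

*Degree above $d$.* Deleting variables only increases the mean, so it suffices to bound the mean when $|A|+b=d$. Since $|y|\le|z|$ is an integer, $0\le G_b(|y|)\le(|z|/K)^b$. By (5), the mean is at most

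$$2\,\mathbb E_\theta\big[z^A(|z|/K)^b\big]\le2(\theta+d/K)^d\le2\cdot32^{-d}.$$

For the first inequality, read $(|z|/K)^b$ as the probability that $b$ independent uniform indices all hit ones. Each index either repeats an index already seen, with probability at most $d/K$, or is new and hits a one with probability $\theta$.

Let $\Phi$ be the combination of the $\Phi_{A,b}$ given by the coefficients of $p$ of degree at most $d$. Summing the errors completes the proof. ∎

Let $\delta(\Lambda,\theta)$ be the probability that $(u,v)$ errs when $\xi$ is uniform, $(z,y)\sim\nu_{\theta,\xi}$, and the pair is uniform with pattern $\Lambda[z,y]$.

**Lemma 5.5 (Signs Force Orthogonality).** *For every balanced $\Lambda$,*

$$\mathbb E_\Lambda F^2\le24\,\Gamma\cdot32^{-d}+2\sum_{\theta\in\Theta}|\gamma_\theta|\,\delta(\Lambda,\theta).$$

*In particular, in the short regime and with no errors, $\mathbb E_\Lambda F^2\le24n^{-4}$.*

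*Proof.* Fix $\theta$ and consider the experiment that defines $\delta=\delta(\Lambda,\theta)$. Apply Lemmas 5.3 and 5.4 to $F$. Since $\Phi$ does not depend on $\xi$, we get $\mathbb E[\xi F]\le12\cdot32^{-d}$. We have $|F|\le1$, and $|F|=\xi F$ unless there is an error. Hence

$$\mathbb EF^2\le\mathbb E|F|\le12\cdot32^{-d}+2\delta .$$

Now apply the two lemmas to $F^2$. The resulting $\Phi$ satisfies $\Phi(0)=\mathbb E_\Lambda F^2$ and $|\Phi(\theta)|\le24\cdot32^{-d}+2\delta(\Lambda,\theta)$ on $\Theta$. Interpolation gives the first claim, and (2) gives the second. ∎

### 5.3 A Random Rotation

Choose a uniform perfect matching $\pi$ of $[n]$. Choose signs $o(a)=-o(\pi(a))$ uniformly and independently across its edges, and define $Re_a=o(a)e_{\pi(a)}$.

The matrix $R$ is a signed permutation, so it acts on $\Omega$. It is skew-symmetric, so $\langle x,Rx\rangle=0$ for all $x$. Let

$$(Th)(\omega)=\mathbb E_R\,h(R\omega).$$

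Since $R^{-1}=-R$ has the same law as $R$, the operator $T$ is self-adjoint.

The law of $(\omega,R\omega)$ is invariant under signed permutations. Its pattern is balanced unless three edges of $\pi$ lie inside the support of $x_\omega$, which has probability at most $L^6/n^3$. Let $\rho$ be the law of the pattern conditioned on being balanced. Then

$$\langle U,TV\rangle\le L^6/n^3+\sum_\Lambda\rho(\Lambda)\,\mathbb E_\Lambda F^2. \tag{6}$$

To bound the left side from below we need the spectrum of $T$. Let $P$ be the projection that averages over the signs $s$.

**Lemma 5.6 (Spectrum).** *The functions on $\Omega$ split into orthogonal $T$-invariant spaces $\ker P,H_0,H_1,\dots,H_L$. Here $H_0$ consists of the constants, and $H_j$ is spanned by functions of $j$ of the values $\sigma(1),\dots,\sigma(L)$. Moreover:*

1. *on $\ker P$, the norm of $T$ is at most $1/(n-1)$;*
2. *on $H_1\oplus H_2$, every eigenvalue is $-1/(n-1)$ or $1/(n-3)$;*
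3. *on $H_j$ with $j\ge3$, the norm of $T$ is at most $2(2L^2/n)^{3/2}=o(1/n)$.*

*Proof.* The space $\ker P$ is the orthogonal sum, over non-empty $A\subseteq[L]$, of the spaces of functions $h(\sigma)\prod_{i\in A}s_i$. Each of these is $T$-invariant. Given $\pi$, averaging over $o$ gives zero unless $\sigma(A)$ is a union of edges. For $|A|=2e$, that event has probability

$$\prod_{i=1}^e\frac{2i-1}{n-2i+1}\le\frac1{n-1},$$

and for odd $|A|$ it is impossible. So $T$ acts on $h$ by a symmetric matrix whose absolute row sums are at most $1/(n-1)$. This proves the first item.

Call a function $\phi$ of $j$ distinct points of $[n]$ *harmonic* if it sums to zero over any one argument when the others are fixed. Let $H_j$ be spanned by the functions $\phi(\sigma(i_1),\dots,\sigma(i_j))$ with $\phi$ harmonic. Harmonic functions are the orthogonal complement of the functions that omit an argument. By induction, the $H_j$ together span all functions of $\sigma$.

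We use the following *exchange rule*. Fix $S\subseteq[n]$ and all but $t$ arguments of a harmonic function. The sum with the $t$ free arguments outside $S$ equals $(-1)^t$ times the sum with them inside $S$, all arguments being distinct. This follows by moving one argument at a time.

If we condition on fewer than $j$ values of $\sigma$ and let $S$ be the set of those values, the inside sum is empty. Thus $H_j$ is orthogonal to $H_0,\dots,H_{j-1}$.

The operator $T$ replaces $\phi$ by $\tilde\phi(a_1,\dots,a_j)=\mathbb E\,\phi(\pi a_1,\dots,\pi a_j)$. Condition on the edges inside $S=\{a_1,\dots,a_j\}$, and apply the exchange rule to the arguments matched outside $S$. For $j=1$ and $j=2$ this gives

$$\tilde\phi(a)=-\frac{\phi(a)}{n-1},\qquad\tilde\phi(a,b)=\frac{\phi(b,a)}{n-1}+\frac{\phi(a,b)+\phi(b,a)}{(n-1)(n-3)} .$$

For $j=2$, antisymmetric functions have eigenvalue $-1/(n-1)$ and symmetric ones have eigenvalue $1/(n-3)$. This proves the second item.

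For general $j$, the case of $e$ inside edges contributes at most $j!$ copies of $\phi$ with permuted arguments. Up to sign, each coefficient is the probability that $\pi$ contains $j-e$ given disjoint edges, which is at most $(2/n)^{j-e}$. So the self-adjoint map $\phi\mapsto\tilde\phi$ preserves harmonic functions, and on them its norm is at most

$$j!\sum_{e\le j/2}(2/n)^{j-e}\le2(2j^2/n)^{j/2}.$$

Its eigenfunctions yield a spanning set of eigenfunctions of $T$ in $H_j$. This proves the third item. ∎

### 5.4 Dimension

Lemmas 5.5 and 5.6 already force $D\ge n-O(1)$. The remaining loss comes from the eigenvalue $1/(n-3)$, and we remove it by examining the case of near equality.

*Proof of Theorem 5.1.* First let $n$ be even and large, and use the short regime, so that $L=O(\log n)$ and $Q=n^{O(1)}$. Suppose that $(u,v)$ never errs and that $D\le n-1$. By (6) and Lemma 5.5,

$$\langle U,TV\rangle=O(L^6/n^3). \tag{7}$$

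*Step 1: $V$ is close to $H_0\oplus H_1\oplus H_2$.* Write $U=\mathbb EU+U'+U''$, where $U'$ is the component in $H_1\oplus H_2$, and decompose $V$ likewise. Put

$$\beta=\tfrac12\big(\|U''\|^2+\|V''\|^2\big),\qquad\zeta=\frac1{(n-1)(n-3)},\qquad\lambda=\frac1{n-1}+\zeta=\frac1{n-3}-\zeta .$$

By Lemma 5.6, the operator $T-\zeta P$ equals $1-\zeta$ on constants. It has norm at most $\lambda$ on $H_1\oplus H_2$, and at most $1/(n-1)$ on the remaining spaces.

We have $\|U'\|\|V'\|\le1-1/D-\beta$ and $\|U''\|\|V''\|\le\beta$. Also $\langle U,PV\rangle\ge0$, since it is an average of values of $F^2$. Therefore

$$\langle U,TV\rangle\ge\frac{1-\zeta}D-\lambda\Big(1-\frac1D-\beta\Big)-\frac\beta{n-1}=\frac n{(n-1)D}-\lambda+\zeta\beta\ \ge\ \zeta\Big(\beta-\frac2{n-1}\Big),$$

where the last step uses $D\le n-1$. With (7), this gives $\|V''\|=O(\eta)$ for $\eta=L^3/\sqrt n$.

*Step 2: $F$ is small on single collisions.* Put $W=V-V''$. This function ignores signs, and it is a sum of functions of at most two positions.

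Fix a query label $i_1$ and a document label $j_1$. Extend them to distinct query labels $i_1,\dots,i_4$ of equal weight, and distinct document labels $j_1,\dots,j_4$ of equal weight.

For $b\in\{0,1\}^4$, draw a uniform pair with disjoint supports. Then move document label $j_e$ to the position of query label $i_e$ whenever $b_e=1$. Let $J(b)$ be the mean of $\langle U(\omega),W(\omega')\rangle$ on the resulting pair. Each summand of $W$ depends on at most two bits of $b$, so $J$ has degree at most two. By symmetrization, its average $\bar J(t)$ over $|b|=t$ is a polynomial of degree at most two in $t$.

Attach any signs to these collisions, to form a pattern $\Lambda$. Since $W$ ignores signs and the marginals are uniform,

$$|J(b)-\mathbb E_\Lambda F^2|\le\|V''\|=O(\eta). \tag{8}$$

If $|b|$ is even, the signs can be chosen so that $\Lambda$ is balanced. Lemma 5.5 then gives $J(b)=O(\eta)$. Consequently,

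$$\bar J(1)=\tfrac18\big(3\bar J(0)+6\bar J(2)-\bar J(4)\big)=O(\eta).$$

By (8) and $F^2\ge0$, each of the four single collisions has $\mathbb E_\Lambda F^2=O(\eta)$, with either sign. As $i_1$ and $j_1$ were arbitrary, this holds for every pattern with one collision.

*Step 3: a contradiction.* For independent uniform $\omega$ and $\omega'$, the mean of $F^2$ is $\langle\mathbb EU,\mathbb EV\rangle=1/D$. Such a pair has one collision with probability at most $L^2/n$, and two or more with probability at most $L^4/n^2$. The empty pattern is balanced. Hence

$$\frac1D\le24n^{-4}+\frac{L^2}n\,O(\eta)+\frac{L^4}{n^2}=o(1/n),$$

contradicting $D\le n-1$. So any maps $u,v$ on $\Omega$ without errors have $D\ge n$.

*Step 4: other values of $n$.* Let $n$ be odd and large, and build $\Omega$ on the first $n-1$ coordinates. Put $v^*=g(e_n)-g(-e_n)$. The vectors $f(x_\omega+e_n)$ and $f(x_\omega-e_n)$ have inner products of opposite signs with $v^*$. Let $u(\omega)$ be a convex combination of them that is orthogonal to $v^*$.

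Both vectors give the correct sign against $v(\omega')$ whenever the score is non-zero, so $u(\omega)$ does too. Projecting $v$ onto the hyperplane orthogonal to $v^*$ gives maps without errors in dimension $D-1$. Thus $D-1\ge n-1$.

For the finitely many small $n$, take $C$ so large that $\psi\ge n$. The vectors $f(e_1),\dots,f(e_n)$ then attain every strict sign pattern against the vectors $g(x)-g(-x)$ with $x\in\{\pm1\}^n$. They are therefore linearly independent. ∎

Restricting to a subset of the coordinates, and using Proposition 3.1, we obtain bounds for all parameters:

$$\min\{n,\lfloor2^{\psi/C}\rfloor,\lfloor B^{1/C}\rfloor\}\ \le\ \mathsf D(n,\psi,B)\ \le\ \min\{n,\ 16^\psi,\ O((\psi B)^4\log n)\}.$$

### 5.5 Probability of Error

In the long regime, interpolation amplifies errors by only a constant factor.

*Proof of Theorem 5.2.* Restrict to $n=2D$ coordinates and use the long regime. Draw $\Lambda\sim\rho$, draw $\theta$ with probability $|\gamma_\theta|/\Gamma$, and draw a uniform sign $\xi$. Then draw $(z,y)\sim\nu_{\theta,\xi}$ and a uniform pair $(\omega,\omega')$ with pattern $\Lambda[z,y]$. Output $q=x_\omega$ and $x=\xi x_{\omega'}$, so that $\langle q,x\rangle=1$.

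The event in the theorem is exactly that $(u,v)$ errs before normalization. Call its probability $\delta$. Normalization creates no errors. By Lemma 5.6, $T$ has norm at most $1/(n-3)$ on mean-zero functions. Together with (6) and Lemma 5.5, this gives

$$\frac1D-\frac1{2D-3}\ \le\ \langle U,TV\rangle\ \le\ \frac{L^6}{n^3}+24\,\Gamma\cdot32^{-d}+2\Gamma\delta .$$

The left side is at least $1/(3D)$, the first two terms on the right are $o(1/D)$, and $\Gamma=O(1)$. Hence $\delta=\Omega(1/D)$. ∎

This bounds the work of a re-ranker. Suppose the embedding and a cutoff for each query are fixed before the documents arrive, and that no document of positive score is ever rejected. Draw $q$ as above, and then $N$ documents $-x$ from the conditional distribution. In expectation, $\Omega(N/D)$ of them pass the cutoff. The embedding of Proposition 3.2 passes $O(\psi^2N/D)$.

### 5.6 Two Consequences

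Negative entries are not the source of the difficulty.

**Corollary 5.7 (Non-Negative Vectors).** *For large $n$, there are non-negative integer queries and documents in $\mathbb R^n$, with $O(\log^2n)$ non-zero entries of size $n^{O(1)}$, and a threshold $\tau$ with the following property. Any embedding that, for each query, ranks all documents of score above $\tau$ over all those of score below $\tau$ has dimension at least $n/4-2$.*

*Proof.* Build the short-regime collection on $n'=2\lfloor n/8\rfloor$ coordinates, and make these the leaves of a balanced binary tree. For a node $t$, let $|x|(t)$ be the sum of $|x_a|$ over the leaves below $t$. Let $x^+$ and $x^-$ be the positive and negative parts of $x$. Define

$$\hat q=\big(2q^+,\,2q^-,\,(|q|(t))_t\big),\qquad\hat x=\big(x^+,\,x^-,\,(|x|(\text{sibling of }t))_t\big),$$

where $t$ ranges over the non-root nodes. These vectors have fewer than $4n'$ coordinates and $O(L\log n)$ non-zero entries. Each ordered pair of distinct leaves lies below exactly one ordered pair of siblings, so

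$$\langle\hat q,\hat x\rangle=\sum_a\big(q_ax_a+|q_ax_a|\big)+\sum_{a\ne b}|q_a||x_b|=\langle q,x\rangle+\Big(\sum_iw_i\Big)^2 .$$

With $\tau=(\sum_iw_i)^2$, an embedding as in the statement separates the collection. Steps 1–3 give $D\ge n'$. ∎

The collection also bears on circuit complexity. Chattopadhyay and Mande [7] found depth-two threshold circuits with $N$ input bits, $O(N)$ gates and sign-rank $2^{\Omega(N^{1/4})}$.

**Corollary 5.8 (Threshold Circuits).** *For infinitely many $N$, some depth-two threshold circuit with $N$ input bits and $O(N)$ gates has sign-rank $2^{\Omega(\sqrt N)}$, with the input split into two halves.*

*Proof.* Let $n$ be a large power of two and use the short regime. A pair $(\omega,\omega')$ takes $N=2L(\log n+1)=\Theta(\log^2n)$ bits. Its score is a linear combination of the $2L^2$ equality tests $(\sigma(i),s_i)=(\sigma'(j),\pm s'_j)$. Each test is the sum of two threshold gates minus one. A top gate compares the score with $1/2$. By Steps 1–3, the sign-rank is at least $n$. ∎

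## 6 Discussion and Conclusion

We asked whether weighted sparse search can be reduced to a single inner product in lower dimension. In the worst case it cannot, once vectors have a sufficiently large logarithmic number of non-zero entries and logarithmically many bits per entry. This holds even if only signs must survive. The bound also covers re-encodings that are themselves sparse, such as a smaller vocabulary, as well as dense–sparse hybrids with fewer than $n$ coordinates in total.

The results support the distinction that Bruch et al. [5] drew between binary and real-valued data. With polylogarithmic sparsity, binary vectors need polylogarithmically many dimensions, while weighted vectors can need all $n$. Sinnamon is not subject to the bound, because it consults the exact support and takes minima and maxima over sketch cells.

Three questions remain. Our constants are too large to say anything about a particular vocabulary of practical size, so it would be useful to find the sharp constant in the threshold $\psi=\Theta(\log n)$. The optimal error lies between $\Omega(1/D)$ and $O(\psi^2/D)$, and we have not determined its dependence on $\psi$. Finally, our rotation needs queries and documents of equal sparsity, which leaves open the exact dimension for very short queries against long documents.

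## A Proof of Proposition 3.3

Let $B=4n^2$. For $a<n$, put $q_a=e_n+e_a$ and $h_a(t)=\langle f(q_a),g(te_n)\rangle$. The function $h_a$ is strictly increasing on $\{0,\dots,B\}$. Let $\Delta_a=h_a(B)-h_a(0)$.

The differences $h_a(t+1)-h_a(t-1)$ sum to at most $2\Delta_a$, so fewer than $4n$ of them exceed $\Delta_a/(2n)$. Hence some $t\in\{1,\dots,B-1\}$ has difference at most $\Delta_a/(2n)$ for every $a$.

Put $x_a=te_n+Be_a$ if $h_a(B)-h_a(t)\ge\Delta_a/2$, and $x_a=te_n-Be_a$ otherwise. Consider the matrix

$$M_{ab}=\langle f(q_a),\,g(x_b)-g(te_n)\rangle,\qquad a,b<n .$$

The score $\langle q_a,x_a\rangle$ lies above $B$ in the first case and below $0$ in the second, so $|M_{aa}|\ge\Delta_a/2$. For $b\ne a$, the score $\langle q_a,x_b\rangle=t$ lies strictly between $t-1$ and $t+1$, so $|M_{ab}|\le\Delta_a/(2n)$. Thus $M$ is strictly diagonally dominant, and $D\ge\operatorname{rank}M=n-1$. ∎

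## B Proof of Equation (2)

Lagrange coefficients at zero do not change when all nodes are rescaled.

In the short regime the nodes are $d,\dots,2d$. The coefficient of $d+j$ has magnitude

$$\prod_{0\le i\le d,\ i\ne j}\frac{d+i}{|i-j|}\le\binom{2d}d\binom dj .$$

Summing over $j$ gives $\Gamma\le8^d$.

In the long regime the nodes are $2$ and $1^2,\dots,d^2$. The coefficient of $j^2$ has magnitude

$$\frac2{|j^2-2|}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac2{|j^2-2|}\cdot\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le\frac4{|j^2-2|}.$$

These bounds are summable over $j$. The coefficient of $2$ has magnitude $\prod_{i\le d}i^2/|i^2-2|$, a partial product of a convergent infinite product. Hence $\Gamma=O(1)$. ∎
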